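\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\AF}{\mathit{AF}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\myin}{\mathtt{in}}
\newcommand{\myout}{\mathtt{out}}
\newcommand{\myundec}{\mathtt{undec}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\Mo}{Mo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{How Much Independence Must Be Given Up?\\ Sequential Voting and Treedepth in Multi-Agent Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents vote on the labelling of an argumentation framework, deciding each argument independently can produce an irrational outcome. We study how far Independence has to be weakened. Let the arguments be grouped into topics, let a graph record which topics may interact, and fix in advance the topics whose votes may be consulted in deciding each topic. For any number $n\ge2$ of agents, we show that every framework of this shape has an anonymous, unanimous and collectively rational operator if and only if each topic may consult all its ancestors in some elimination forest of the graph. A sequential plurality rule then works, and it is also supportive. For each graph we construct a single framework of linear size on which any other pattern of consultation forces every supportive, collectively rational operator to have a local dictator.

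We then determine on how many arguments, fixed in advance, a collective label must depend in the worst case. For $m$ arguments with at most $\Delta$ defeaters each, where $\Delta\ge2$ is fixed, the answer is $\Theta(m)$ in general, $\Theta(\sqrt m)$ for planar frameworks, and $O(\log m)$ on minor-closed classes that omit a planar graph. For supportive operators and moral graphs of treewidth at most $k$, with $k\le m$ sufficiently large, it is $\Theta(k\log(2m/k))$. The lower bounds hold even if agents submit only stable labellings and the outcome need only be admissible.
\end{abstract}

\section{Introduction}

In Dung's model of argumentation \cite{dung}, a debate is a set of arguments with a defeat relation, and a position in the debate labels each argument as accepted, rejected or undecided \cite{caminada}. One debate usually leaves room for several rational positions. Awad, Booth, Tohm\'e and Rahwan \cite{awad} asked how a group should combine such positions, and showed that the most obvious method fails. The following example has the structure of their counterexample.

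\begin{example}[A Board of Inquiry]\label{ex:board}
A board examines the argument $c$ that a train crash was unavoidable. It is defeated by the argument $a$ that the brakes were neglected, and by the argument $b$ that the driver was speeding. Each of $a,b$ defeats, and is defeated by, a denial $a',b'$. The three members accept $\{a,b'\}$, $\{a',b\}$ and $\{a',b',c\}$ respectively, and reject everything else. A separate vote on each argument rejects $c$, but also rejects both reasons for rejecting $c$.
\end{example}

The impossibility theorems of \cite{awad} extend this failure to whole classes of operators. All of them assume postulates that imply \emph{Independence}, which says that the collective label of an argument depends only on the votes on that argument. The authors themselves question this assumption, since the defeat relation ties arguments together. Yet Independence serves a purpose. If a verdict depends on few ballots, it can be checked by inspecting those ballots, and it cannot be changed by misreporting on other parts of the debate. This leads to the question of the present paper.

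\begin{quote}
\emph{Which votes must a group be allowed to consult when it labels an argument, if it is to treat its members equally and remain collectively rational?}
\end{quote}

We make three contributions. They concern finite frameworks, any number $n\ge2$ of agents, and deterministic operators for which the arguments to be consulted are fixed before the votes are cast.

The first is a characterisation (Theorem~\ref{thm:main}). Group the arguments into topics, and let a graph $G$ record which topics may interact. A weakening of Independence specifies the topics that each topic may consult. Such a weakening is compatible with Anonymity, Unanimity and Collective Rationality on all frameworks of shape $G$ exactly when it permits \emph{sequential} voting. By this we mean that one topic is decided first and may be consulted by all topics connected to it, and that the same holds recursively in each part left by its removal. On a connected graph, it can therefore be too much to ask that each topic ignore just one other topic.

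The second is a dictatorship theorem for these weakenings (Theorem~\ref{thm:dictator}). For each $G$ there is one framework, of size linear in that of $G$, on which every non-sequential weakening forces a supportive, collectively rational operator to follow a single agent throughout some region of the debate. On this framework, the number of arguments that an anonymous operator of this kind has to consult is of the order of the treedepth of $G$.

The third concerns restrictions on the argumentation graph. Two restrictions that rescue argument-wise voting are given in \cite{awad}, one of which allows each argument essentially one defeater. We show that two defeaters per argument can already force some collective label to depend on a constant fraction of all arguments. For a bounded number of defeaters we obtain a trichotomy over all minor-closed classes of graphs (Theorem~\ref{thm:tri}). For supportive operators we also obtain tight bounds in terms of treewidth (Theorem~\ref{thm:tw}).

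Sections~\ref{sec:back} and~\ref{sec:post} give the background and the postulates. Section~\ref{sec:rule} introduces the sequential rule, and Section~\ref{sec:imp} proves the impossibility results. Section~\ref{sec:graph} treats graph restrictions. Related work is discussed in Section~\ref{sec:disc}.

\section{Background}\label{sec:back}

An \emph{argumentation framework} is a pair $\AF=\langle\calA,\rightharpoonup\rangle$, where $\calA$ is a finite set and $b\rightharpoonup a$ means that $b$ defeats $a$. We write $a^-$ for the set of defeaters of $a$.

\begin{definition}[Labellings]
A \emph{labelling} is a map $L:\calA\to\{\myin,\myout,\myundec\}$. It is \emph{admissible} if, for every $a$,
\begin{itemize}
\item $L(a)=\myin$ implies that all defeaters of $a$ are $\myout$, and
\item $L(a)=\myout$ implies that some defeater of $a$ is $\myin$.
\end{itemize}
It is \emph{complete} if both converses hold as well, and \emph{stable} if it is complete and does not use $\myundec$.
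\end{definition}

Complete labellings always exist \cite{dung,caminada}. An admissible labelling that does not use $\myundec$ is stable.

We associate two undirected graphs with $\AF$. The \emph{defeat graph} is obtained by forgetting the directions of defeats. The \emph{moral graph} $\Mo(\AF)$ joins two distinct arguments whenever both lie in a set $\{a\}\cup a^-$.

\begin{definition}[Schedule]
A \emph{schedule}, or elimination forest, of a graph $G=(V,E)$ is a rooted forest on $V$ such that every edge of $G$ joins a vertex to one of its ancestors. We write $\anc(v)$ for the set of ancestors of $v$, including $v$. The \emph{treedepth} $\td(G)$ is the least value of $\max_v|\anc(v)|$ over all schedules.
\end{definition}

We use three standard facts \cite{nom}. Treedepth does not increase on passing to a subgraph. Every non-empty connected graph has a vertex whose deletion lowers its treedepth. For $Y\subseteq V$, the treedepth of $G$ is at most $|Y|$ plus the largest treedepth of a component of $G-Y$.

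\section{Desirable Properties of Aggregation Operators}\label{sec:post}

Let $\Ag=\{1,\dots,n\}$, where $n\ge2$ throughout. An \emph{operator} $F$ for $\AF$ is a partial function from profiles $\calL=(L_1,\dots,L_n)$ of labellings to labellings. The \emph{votes on} $a$ are the tuple $(L_1(a),\dots,L_n(a))$. Apart from the domain postulates, all postulates refer to profiles on which $F$ is defined.

\medskip\noindent\emph{Group 1: Domain and rationality postulates}
\begin{quote}
{\bf Universal Domain} $F$ is defined on all profiles of complete labellings.

{\bf Stable Domain} $F$ is defined on all profiles of stable labellings.

{\bf Collective Rationality} $F(\calL)$ is complete.

{\bf Collective Admissibility} $F(\calL)$ is admissible.
\end{quote}
Collective Admissibility is the conjunction of the conditions IN-CR and OUT-CR of \cite{awad}. For odd $n$, stable labellings cause no ties, so Stable Domain then follows from the No-Tie Universal Domain of that paper.

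\medskip\noindent\emph{Group 2: Democratic postulates}
\begin{quote}
{\bf Anonymity} Permuting the agents does not change $F(\calL)$.

{\bf Unanimity} $F(L,\dots,L)=L$.

{\bf Supportiveness} For each $a$, the label $[F(\calL)](a)$ occurs among the votes on $a$.
\end{quote}

We call $F$ \emph{good} if it satisfies Universal Domain, Collective Rationality, Anonymity and Supportiveness. We call it \emph{minimally good} if it satisfies Stable Domain, Collective Admissibility, Anonymity and Unanimity. Every good operator is minimally good.

\medskip\noindent\emph{Group 3: Weakenings of Independence}

\begin{definition}[Shape and relevance]
Let $G=(V,E)$ be a graph, whose vertices we call \emph{topics}. A framework \emph{of shape $G$} is a framework with a partition $(\calA_v)_{v\in V}$ of its arguments, empty parts allowed, such that for every $a$ the topics meeting $\{a\}\cup a^-$ are pairwise adjacent. A \emph{relevance map} assigns to each $v\in V$ a set $N(v)\subseteq V$ containing $v$.
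\end{definition}

The next postulate adapts Dietrich's relevance-based independence \cite{dietrich}.
\begin{quote}
{\bf $N$-Independence} For every $v$, the collective labels on $\calA_v$ are determined by the votes on the arguments in $\bigcup_{u\in N(v)}\calA_u$.
\end{quote}
Independence is the case in which each topic is one argument, $G=\Mo(\AF)$, and $N(v)=\{v\}$. We also use a numerical weakening, which does not refer to topics.

\begin{definition}[Dependence]
An operator has \emph{dependence at most $d$} if for each argument $a$ there is a set $R(a)$ of at most $d$ arguments whose votes determine the collective label of $a$. We write $\delta_n(\AF)$ for the least dependence of a good operator, and $\delta^-_n(\AF)$ for the least dependence of a minimally good operator.
\end{definition}

Clearly $\delta^-_n(\AF)\le\delta_n(\AF)$.

We call $N$ \emph{sequential} if $G$ has a schedule with $\anc(v)\subseteq N(v)$ for all $v$. A \emph{region} is a non-empty set $Z\subseteq V$ that induces a connected subgraph. A \emph{centre} of $Z$ is a topic $c\in Z$ with $c\in N(v)$ for all $v\in Z$.

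\begin{lemma}\label{lem:centre}
$N$ is sequential if and only if every region has a centre.
\end{lemma}
\begin{proof}
Suppose a schedule witnesses that $N$ is sequential, and let $c$ have least depth in a region $Z$. If $v\in Z$ descends from $c$ and $u\in Z$ is adjacent to $v$, then $u$ is either a descendant of $v$, or an ancestor of $v$ at least as deep as $c$. In both cases $u$ descends from $c$. By connectedness all of $Z$ descends from $c$, so $c$ is a centre.

Conversely, make a centre of each component of $G$ a root, delete it, and attach below it the trees built recursively for the remaining parts of that component. This is a schedule. Each ancestor of $v$ was the centre of a region containing $v$, and so lies in $N(v)$.
\end{proof}

\section{The Sequential Plurality Rule}\label{sec:rule}

The following rule decides each argument by a plurality vote among the agents who agree with the decisions on its ancestors.

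\begin{definition}[Sequential Plurality Rule]
Fix a schedule of $\Mo(\AF)$ and an order of the three labels for breaking ties. Treat the arguments from the roots downwards. The \emph{electorate} of a root is $\Ag$. Each argument $a$ receives the label with the most votes in its electorate. Let $J_a$ be the set of members of that electorate who voted for this label. Then $J_a$ is the electorate of every child of $a$.
\end{definition}

\begin{example}[A Board of Inquiry (cont.)]
Take $a$ as the root, with children $a'$ and $b$, and let $b$ have children $b'$ and $c$. Break ties in favour of $\myin$. Members 2 and 3 reject $a$ and then accept $a'$. They are tied on $b$, which is accepted. Member 2 then rejects $b'$ and $c$. The outcome is complete.
\end{example}

In general different branches follow different agents, so the outcome need not be one of the submitted labellings. Given the schedule, it is computed in time $O(n|\calA|)$.

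\begin{proposition}\label{prop:rule}
The sequential plurality rule is good, and the label of $a$ depends only on the votes on $\anc(a)$. Hence $\delta_n(\AF)\le\td(\Mo(\AF))$.
\end{proposition}
\begin{proof}
By induction on depth, $J_a$ is non-empty, it is determined by the votes on $\anc(a)$, and each of its members agrees with the outcome on $\anc(a)$. This gives Universal Domain, Supportiveness and the claim about dependence. Permuting the agents permutes the electorates and preserves all vote counts, which gives Anonymity.

The set $\{a\}\cup a^-$ is a clique of $\Mo(\AF)$, so it lies in $\anc(b)$ for its deepest member $b$. On this set the outcome agrees with the complete labelling of any agent in $J_b$. The conditions of completeness at $a$ involve only this set, so they hold for the outcome.
\end{proof}

\begin{remark}\label{rem:repair}
If Unanimity is enough, one can keep every agent in every vote. Call a label \emph{available} for $a$ if it extends, together with the labels already given to the proper ancestors of $a$, to a complete labelling. Give $a$ the available label with the most votes. Inductively some label is always available, and the outcome is complete by the argument above. This anonymous variant has the same bound on dependence. It coincides with argument-wise plurality whenever the latter is defined and complete, since the plurality label is then available at every step.
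\end{remark}

To pass from topics to arguments we use the following observation.

\begin{lemma}\label{lem:refine}
Let the arguments be partitioned into topics, and let a rooted forest on the topics be given in which the topics meeting each set $\{a\}\cup a^-$ lie on one branch. Then $\Mo(\AF)$ has a schedule in which all ancestors of an argument of topic $v$ belong to topics in $\anc(v)$.
\end{lemma}
\begin{proof}
Order the arguments of each topic linearly. Put $a$ above $b$ if its topic is a proper ancestor of the topic of $b$, or if it precedes $b$ in the same topic. This is a forest order in which each set $\{a\}\cup a^-$ is a chain.
\end{proof}

\section{The Impossibility of Non-Sequential Aggregation}\label{sec:imp}

We now show that an operator cannot in general do without the information used by a sequential rule. We need two tools.

\subsection{Encoding Constraints}

The first tool is a variant of the usual translation of clauses into arguments \cite{dt}. Let $X$ be a finite set of variables and $\Sigma$ a finite set of values. A \emph{clause} is a subset $C$ of $X\times\Sigma$. A partial assignment $\sigma$ \emph{satisfies} $C$ if $\sigma(x)=s$ for some $(x,s)\in C$. A \emph{solution} of a family of clauses is a total assignment satisfying all of them. The clause $T_x=\{x\}\times\Sigma$ says only that $x$ has a value, so adding it does not change the solutions.

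Our frameworks have two kinds of arguments.
\begin{itemize}
\item There is a \emph{value argument} $(x,s)$ for each $x\in X$ and $s\in\Sigma$. Distinct value arguments of the same variable defeat each other.
\item Each clause has one or more \emph{guards}, whose defeaters are exactly the members of the clause. A guard is either \emph{passive} and defeats nothing, or is \emph{owned} by a variable and defeats exactly the value arguments of that variable.
\end{itemize}
For a solution $\sigma$, let $L_\sigma$ label the arguments $(x,\sigma(x))$ as $\myin$ and all others as $\myout$. Guards are $\myout$ in every $L_\sigma$, so changing a solution at $x$ changes only labels of value arguments of $x$. Conversely, an admissible labelling $L$ accepts at most one value argument of each variable, and so defines a partial assignment $\sigma_L$.

\begin{lemma}\label{lem:code}
\begin{enumerate}
\item[(a)] For every solution $\sigma$, the labelling $L_\sigma$ is stable.
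\item[(b)] If $L$ is admissible and a guard is $\myout$, then $\sigma_L$ satisfies the clause of that guard.
\item[(c)] Suppose that every clause has an owned guard. Suppose also that there is a connected graph on $X$ in which each $x$ owns a guard for $T_y$ for every neighbour $y$. Then for every admissible $L$, the assignment $\sigma_L$ is empty or is a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
In $L_\sigma$ no accepted argument defeats another, and every other argument has an accepted defeater. This proves (a). A rejected guard has an accepted defeater, which proves (b). For (c), if $\sigma_L(x)$ is defined, then all guards owned by $x$ are $\myout$. By (b), $\sigma_L$ is defined at every neighbour of $x$, and hence everywhere. So all owned guards are $\myout$, and all clauses are satisfied.
\end{proof}

\subsection{Aggregation on a Circle}

The second tool is a discrete form of the classical fact that a circle has no continuous, symmetric and unanimous mean \cite{eckmann,chich}. Write $|\alpha-\beta|$ for the cyclic distance between $\alpha,\beta\in\ZZ_q$. A \emph{move} on a tuple $p\in\ZZ_\ell^n$ chooses a value $j$ and replaces some of the entries equal to $j$ by $j+1$. We write $\bar\jmath$ for $(j,\dots,j)$.

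\begin{lemma}\label{lem:wind}
Let $n\ge2$, $r\ge1$, $q\ge5$ and $\ell=qr$. No symmetric function $\theta:\ZZ_\ell^n\to\ZZ_q$ satisfies both of the following.
\begin{enumerate}
\item[(W1)] $|\theta(p)-\theta(p')|<q/4$ whenever $p'$ is obtained from $p$ by a move.
\item[(W2)] For $0\le j\le\ell$, the value $\theta(\bar\jmath)$ is congruent to $\lfloor j/r\rfloor$ or $\lceil j/r\rceil$ modulo $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\theta$ exists, and regard it as a periodic function on $\ZZ^n$. To each unit step from $p$ to $p+e_i$ assign the unique integer of absolute value less than $q/4$ that represents $\theta(p+e_i)-\theta(p)$. The signed sum of these integers around a unit square is a multiple of $q$ of absolute value less than $q$, so it is zero. As $\theta(\bar0)=0$, there is therefore a unique $\Theta:\ZZ^n\to\ZZ$ with
\[
\Theta(\bar 0)=0,\qquad \Theta\equiv\theta\pmod q,\qquad |\Theta(p+e_i)-\Theta(p)|<q/4 .
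\]
By uniqueness $\Theta$ is symmetric. The difference $\Theta(p+\ell e_i)-\Theta(p)$ is a multiple of $q$. It does not depend on $p$, because the increments of $\Theta$ are periodic, and by symmetry it does not depend on $i$. Hence $\Theta(\bar\ell)$ is a multiple of $nq$.

Now walk from $\bar\jmath$ to $\overline{j+1}$, raising one entry at a time. Each point $p$ of the walk is one move from $\bar\jmath$, so $\Theta(p)-\Theta(\bar\jmath)$ is at distance less than $q/4$ from a multiple of $q$. This difference starts at $0$ and changes by less than $q/4$ at each step, so the multiple is always $0$. Thus $|\Theta(\overline{j+1})-\Theta(\bar\jmath)|<q/4$.

Let $h_j\in\{\lfloor j/r\rfloor,\lceil j/r\rceil\}$ represent $\theta(\bar\jmath)$. Then $h_0=0$ and $|h_{j+1}-h_j|\le1$, so induction gives $\Theta(\bar\jmath)=h_j$. In particular $\Theta(\bar\ell)=q$, which is not a multiple of $nq$.
\end{proof}

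We apply the lemma to the following assignments. Given variables $z_1,\dots,z_r$ and $j=sr+t$ with $0\le t<r$, let $\rho_j$ give the value $s+1$ to $z_1,\dots,z_t$ and the value $s$ to the others, modulo $q$. We call $(\rho_j)_{j\in\ZZ_{qr}}$ the \emph{rotation} of these variables. Its consecutive members differ in one variable, and all values of $\rho_j$ are congruent to $\lfloor j/r\rfloor$ or $\lceil j/r\rceil$.

\subsection{The Characterisation}

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $G$ be a graph, and let $N$ be a relevance map. The following are equivalent.
\begin{enumerate}
\item[(i)] $N$ is sequential.
\item[(ii)] Every framework of shape $G$ has a good operator satisfying $N$-Independence.
\item[(iii)] Every framework of shape $G$ has a minimally good operator satisfying $N$-Independence.
\end{enumerate}
\end{theorem}
\begin{proof}
A clique of $G$ lies on one branch of any schedule. So (i) implies (ii), by Lemma~\ref{lem:refine} and Proposition~\ref{prop:rule}. Clearly (ii) implies (iii).

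Suppose (i) fails. By Lemma~\ref{lem:centre}, some region $Z=\{z_1,\dots,z_r\}$ has no centre. Take the members of $Z$ as variables, with values in $\ZZ_q$, where $q=8r$. For every ordered pair $x,y$ of adjacent members of $Z$, let $x$ own a guard for $T_y$ and, for each $s\in\ZZ_q$, a guard for the clause
\[
\{(x,t):t\ne s\}\cup\{(y,s-1),(y,s),(y,s+1)\}.
\]
The solutions are the assignments in which adjacent variables differ by at most $1$. Put the value arguments of $x$ and the guards it owns in topic $x$, and leave the topics outside $Z$ empty. This framework has shape $G$, and Lemma~\ref{lem:code}(c) applies to it.

Assume that it has a minimally good, $N$-independent operator $F$. Each member $\rho_j$ of the rotation of $Z$ is a solution. For $p\in\ZZ_{qr}^n$, let $\sigma_p$ be the partial assignment defined by
\[
F(L_{\rho_{p_1}},\dots,L_{\rho_{p_n}}).
\]
A move from $p$ to $p'$ changes the votes in only one topic $c\in Z$. Since $c$ is not a centre, some $v\in Z$ has $c\notin N(v)$, and the collective labels in topic $v$ do not change. If $\sigma_p$ is a solution, it follows that $\sigma_{p'}(v)=\sigma_p(v)$, so $\sigma_{p'}$ is a solution by Lemma~\ref{lem:code}(c). By Unanimity $\sigma_{\bar0}=\rho_0$. Every tuple can be reached from $\bar 0$ by moves, so every $\sigma_p$ is a solution.

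Put $\theta(p)=\sigma_p(z_1)$. This function is symmetric by Anonymity and satisfies (W2) by Unanimity. In any solution the values at $z_1$ and $v$ differ by at most $r-1$. For a move as above we therefore have
\[
|\theta(p)-\theta(p')|\le2(r-1)<q/4 .
\]
So (W1) holds too, contradicting Lemma~\ref{lem:wind}. Hence (iii) fails.
\end{proof}

The same condition therefore characterises every set of postulates between those of a minimally good and a good operator, and it does not depend on $n$.

\begin{example}
Let $G$ be connected, with topics $1,\dots,r$ where $r\ge2$. Let topic $v$ consult every topic except $v+1$ (modulo $r$). The whole vertex set has no centre. So some framework of shape $G$ has no minimally good operator respecting even this restriction.
\end{example}

\subsection{Local Dictators}

The framework in the last proof depends on $N$, and its topics grow with $|Z|$. Under Supportiveness, one framework of linear size serves for all $N$, and the conclusion is a dictatorship. We use a familiar fact about aggregating partitions (compare \cite{rf}).

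\begin{lemma}\label{lem:part}
Let $f_1,f_2,f_3:2^{\Ag}\to\{0,1\}$ vanish on $\emptyset$. Suppose that $f_1(S_1)+f_2(S_2)+f_3(S_3)=1$ for every ordered partition $(S_1,S_2,S_3)$ of $\Ag$, empty parts allowed. Then there is an agent $i$ such that, for all $j$ and $S$, $f_j(S)=1$ if and only if $i\in S$.
\end{lemma}
\begin{proof}
For $j\ne j'$ we have $f_j(S)=1-f_{j'}(\Ag\setminus S)$, so all three functions equal one function $f$. For disjoint $S,S'$ we get $f(S)+f(S')=1-f(\Ag\setminus(S\cup S'))=f(S\cup S')$. As $f(\Ag)=1$, exactly one singleton has value $1$, and additivity gives the claim.
\end{proof}

Given $G=(V,E)$, take variables $x_{v,j}$ for $v\in V$ and $j\in\{1,2,3\}$, with values in $\{0,1,*\}$. We read $x_{v,j}$ as the answer to question $j$ in topic $v$, and $*$ as an abstention. The framework $\AF_G$ has one passive guard for each of the following clauses.
\begin{itemize}
\item For each edge $uv$, each $j$ and each $s\in\{0,1\}$, the clause
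\[
\{(x_{u,j},s),\,(x_{u,j},*),\,(x_{v,j},1-s),\,(x_{v,j},*)\}.
\]
These say that a question answered in two adjacent topics has the same answer in both.
\item For each $v$ and each $\tau\in\{0,1\}^3$ with $\tau_1+\tau_2+\tau_3\ne1$, the clause
\[
\{(x_{v,j},1-\tau_j),\,(x_{v,j},*) : j=1,2,3\}.
\]
These say that if all three questions are answered in a topic, then exactly one answer is $1$.
\end{itemize}
Topic $v$ contains the nine value arguments and the five guards associated with $v$. The guards of an edge are put in either of its ends. So $\AF_G$ has shape $G$, has $14|V|+6|E|$ arguments, and has at most six defeaters per argument. Replacing answers by $*$ turns a solution into a solution.

\begin{theorem}\label{thm:dictator}
Let $F$ be an operator for $\AF_G$ satisfying Stable Domain, Collective Admissibility, Supportiveness and $N$-Independence, the last being needed only for the collective labels of value arguments. If a region $Z$ has no centre, then there is an agent $i$ with the following property. Whenever the agents submit solutions in which everyone abstains outside $Z$, and nobody abstains on a question $j$ inside $Z$, the collective answer to $j$ throughout $Z$ is the answer of $i$.
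\end{theorem}
\begin{proof}
On a profile of solutions, Supportiveness implies that no argument is $\myundec$ and that all guards are $\myout$. Since guards are passive, a rejected value argument is defeated by an accepted value argument of the same variable. So every variable has a collective value, and by Lemma~\ref{lem:code}(b) the outcome is a solution.

Consider a profile and a question $j$ as in the statement. By Supportiveness the outcome does not abstain on $j$ inside $Z$. As $Z$ is connected, each agent gives one answer to $j$ throughout $Z$, and so does the outcome. Let $\beta$ be the collective answer, and let $S$ be the set of agents answering $1$.

Take $c\in Z$, and let all agents abstain on the other two questions in topic $c$. This gives another profile of the same kind, and changes only votes in topic $c$. Some $v\in Z$ has $c\notin N(v)$. The collective answer to $j$ at $v$ is unchanged, so $\beta$ is unchanged. Doing this for each $c\in Z$ in turn leads to a profile that is determined by $j$ and $S$. Hence $\beta=f_j(S)$ for a function $f_j$, and $f_j(\emptyset)=0$ by Supportiveness.

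Given a partition $(S_1,S_2,S_3)$, let the agents in $S_j$ answer $1$ to question $j$ and $0$ to the other two throughout $Z$, and abstain elsewhere. The outcome is a solution that answers all three questions in $Z$, so $f_1(S_1)+f_2(S_2)+f_3(S_3)=1$. Lemma~\ref{lem:part} provides the agent $i$.
\end{proof}

It follows that the bound of Proposition~\ref{prop:rule} has the right order on $\AF_G$, whatever the graph $G$.

\begin{corollary}\label{cor:td}
For every graph $G$ and every $n\ge2$,
\[
\frac{\td(G)-1}{9}\;\le\;\delta_n(\AF_G)\;\le\;\td(\Mo(\AF_G))\;\le\;9\td(G)+1 .
\]
The lower bound holds for every operator satisfying Stable Domain, Collective Admissibility, Anonymity and Supportiveness.
\end{corollary}
\begin{proof}
Let such an operator have dependence at most $d$. Let $N(v)$ consist of $v$ and the topics that meet $R(a)$ for one of the nine value arguments $a$ of $v$. A dictator as in Theorem~\ref{thm:dictator} contradicts Anonymity, so every region has a centre. By Lemma~\ref{lem:centre}, $\td(G)\le\max_v|N(v)|\le9d+1$.

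For the last inequality, replace each vertex of an optimal schedule of $G$ by a chain of its nine value arguments, and attach each guard as a leaf below its deepest defeater.
\end{proof}

The theorem also applies to the idea behind \emph{Directionality} \cite{booth}, that votes should matter only in the direction of defeat. Orient the edges of $G$ acyclically, and let $N(v)$ be the set of topics from which $v$ is reachable, including $v$. Say that a framework of shape $G$ \emph{follows} the orientation if all its defeats between distinct topics do.

\begin{corollary}\label{cor:dir}
For this $N$, every framework of shape $G$ that follows the orientation has a good $N$-independent operator if and only if each set $N(v)$ is linearly ordered by reachability.
\end{corollary}
\begin{proof}
If the sets $N(v)$ are linearly ordered, then reachability is the ancestor relation of a schedule, and Theorem~\ref{thm:main} applies. Otherwise there are $u,u'\in N(v)$, neither reachable from the other. Let $Z$ be the union of a directed path from $u$ to $v$ and one from $u'$ to $v$. A centre of $Z$ would reach both $u$ and $u'$ while being reachable from one of them, so there is none. With the guards of each edge placed at its head, $\AF_G$ follows the orientation, and Theorem~\ref{thm:dictator} rules out Anonymity.
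\end{proof}

\section{Restricting the Argumentation Graph to Limit Dependence}\label{sec:graph}

We now ask how much dependence is needed on natural classes of frameworks. No constant in this section depends on $n$.

The lower bounds use expanders. Fix $D=10^5$. By Friedman's theorem \cite{friedman}, for every sufficiently large $w$ there is a $D$-regular graph $H_w$ on $w$ vertices whose adjacency eigenvalues, apart from one equal to $D$, have absolute value at most $2\sqrt{D-1}+1<D/100$. Such a graph is connected. By the expander mixing lemma \cite{ac}, the number $e(A,B)$ of ordered adjacent pairs in $A\times B$ satisfies
\begin{equation}\label{eq:mix}
\Bigl|e(A,B)-\frac{D|A||B|}{w}\Bigr|\le\frac{D}{100}\sqrt{|A||B|}.
\end{equation}
Call a non-empty vertex set \emph{dense} if each of its vertices has at least $D/4$ neighbours in it.

\begin{lemma}\label{lem:exp}
The graph $H_w$ has the following properties.
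\begin{enumerate}
\item[(a)] Any two sets of more than $w/100$ vertices each are joined by an edge.
\item[(b)] Every dense set has at least $w/5$ vertices.
\item[(c)] Every set $Q$ of fewer than $w/4$ vertices is disjoint from some dense set.
\item[(d)] Deleting at most $w/10$ vertices leaves a component with more than $w/2$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from (\ref{eq:mix}). For dense $A$, (\ref{eq:mix}) gives $1/4\le|A|/w+1/100$, which proves (b). For (c), delete $Q$, and then repeatedly delete a vertex with fewer than $D/4$ remaining neighbours. At most $D|Q|+Dw/4<Dw/2$ edges are removed, so some vertices survive, and they form a dense set.

If (d) failed, the remaining components could be split into two groups of at least $w/5$ vertices each, contradicting (a). For the first group, take a component of size at least $w/5$ if there is one, and otherwise collect components until this size is first reached.
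\end{proof}

\subsection{Few Defeaters}

Bounding the number of defeaters does not prevent linear dependence, even under the weakest postulates.

\begin{theorem}\label{thm:linear}
For every sufficiently large $w$ there is a framework with $O(w)$ arguments, $O(1)$ defeaters per argument and no self-defeat, such that $\delta^-_n\ge w/1200$ for all $n\ge2$.
\end{theorem}
\begin{proof}
Take the vertices of $H_w$ as variables, with values in $\ZZ_5\cup\{*\}$. Call a variable \emph{coloured} if its value is in $\ZZ_5$. At each $x$ we impose the following condition: if $x$ is coloured, then at least $D/4$ of its neighbours are coloured, and the colour of each coloured neighbour differs from that of $x$ by at most $1$.

For each assignment $\tau$ to $x$ and its neighbours that violates this condition, let $x$ own a guard for the clause $\{(y,s):y\in\operatorname{dom}\tau,\ s\ne\tau(y)\}$. Let $x$ also own a guard for $T_y$ for each neighbour $y$. Since $D$ is constant, the framework has the stated size and number of defeaters. Lemma~\ref{lem:code}(c) applies to it.

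Suppose $F$ is minimally good and has dependence at most $d<w/1200$. Say that $y$ \emph{consults} $x$ if $R(a)$ contains a value argument of $x$ for one of the six value arguments $a$ of $y$. Each variable consults at most $6d$ variables. So the set $Q$ of variables consulted by more than $w/50$ variables has size at most $300d<w/4$. By Lemma~\ref{lem:exp}(c) there is a dense set $Z$ disjoint from $Q$.

Let $(\rho_j)$ be the rotation of $Z$ with $q=5$, extended by $*$ outside $Z$. Each $\rho_j$ is a solution. Define $\sigma_p$ as in the proof of Theorem~\ref{thm:main}. A move from $p$ to $p'$ changes only the votes on the value arguments of one variable outside $Q$. Hence $\sigma_p$ and $\sigma_{p'}$ differ on at most $w/50$ variables.

Call an assignment \emph{live} if it is a solution with a coloured variable. Its coloured variables form a dense set, so there are at least $w/5$ of them. If $\sigma_p$ is live, then $\sigma_{p'}$ still has a coloured variable, and is live by Lemma~\ref{lem:code}(c). Since $\sigma_{\bar0}=\rho_0$ is live, every $\sigma_p$ is live.

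Let $\theta(p)$ be the most frequent colour in $\sigma_p$, with ties broken by a fixed order. This function is symmetric by Anonymity and satisfies (W2) by Unanimity. The colour $\theta(p)$ occurs at least $w/25$ times in $\sigma_p$, and so at least $w/50$ times in $\sigma_{p'}$. The colour $\theta(p')$ occurs at least $w/25$ times in $\sigma_{p'}$. By Lemma~\ref{lem:exp}(a), these two colours occur on adjacent variables in the solution $\sigma_{p'}$. Thus $|\theta(p)-\theta(p')|\le1<5/4$, contradicting Lemma~\ref{lem:wind}.
\end{proof}

\subsection{Bounded Treewidth}

A graph of treewidth at most $k$ has a set of at most $k+1$ vertices whose deletion leaves components with at most half of its vertices \cite{rs2}. Applying this repeatedly, until the components have at most $k$ vertices, shows that such a graph with at most $m$ vertices satisfies, for $1\le k\le m$,
\begin{equation}\label{eq:tw}
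\td\le(k+1)\lceil\log_2(m/k)\rceil+k .
\end{equation}
In the worst case no good operator improves on this by more than a constant factor.

\begin{theorem}\label{thm:tw}
There is a constant $k_0$ such that the following holds for $k_0\le k\le m$ and $n\ge2$. Among frameworks with at most $m$ arguments whose moral graph has treewidth at most $k$, the largest value of $\delta_n$ is $\Theta(k\log(2m/k))$. The lower bound is attained with at most six defeaters per argument, and holds under the weaker postulates listed in Corollary~\ref{cor:td}.
\end{theorem}
\begin{proof}
The upper bound follows from (\ref{eq:tw}) and Proposition~\ref{prop:rule}.

For the lower bound, let $G_h$ consist of $2^h$ copies of $H_w$ in a row, with corresponding vertices of consecutive copies joined. Put $s=\lfloor w/20\rfloor$. We show by a halving argument that $\td(G_h)\ge s(h+1)$.

Let $Y$ be a set of at most $2s$ vertices of $G_h$. By Lemma~\ref{lem:exp}(d), deleting the projection of $Y$ from $H_w$ leaves a component $B(Y)$ with more than $w/2$ vertices. Let $K_h(Y)$ be the component of $G_h-Y$ containing all copies of $B(Y)$. If $Y\subseteq Y'$ and $|Y'|\le 2s$, then $B(Y')$ meets $B(Y)$ and so is contained in it. Hence $K_h(Y')\subseteq K_h(Y)$.

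We claim that $\td(K_h(Y))\ge s(h+1)$ whenever $|Y|\le s$. Add to $Y$ a vertex whose deletion lowers the treedepth of $K_h(Y)$, and repeat this with the enlarged set, $s$ times in all. The resulting set $Y'$ has at most $2s$ vertices, and
\[
\td(K_h(Y))\ge s+\td(K_h(Y')).
\]
This proves the claim for $h=0$. For $h>0$, one of the two halves of $G_h$, which is a copy of $G_{h-1}$, meets $Y'$ in a set $Y''$ of at most $s$ vertices. Its subgraph $K_{h-1}(Y'')$ is connected and avoids $Y'$. It meets $K_h(Y')$, because $B(Y'')$ meets $B(Y')$. So it lies in $K_h(Y')$, and the claim follows by induction. Taking $Y=\emptyset$ gives the bound on $\td(G_h)$.

The framework $\AF_{G_h}$ has at most $Cw2^h$ arguments, where $C=3D+20$. Its moral graph has treewidth at most $18w$: take one bag for the value arguments of each two consecutive copies (or of the only copy), and one pendant bag for each guard with its defeaters. Choose $w=\lfloor k/C\rfloor$ and $h=\lfloor\log_2(m/k)\rfloor$. For large $k_0$ the graph $H_w$ exists and $s=\Omega(k)$. The framework has at most $m$ arguments and treewidth at most $k$, and Corollary~\ref{cor:td} gives the lower bound $(s(h+1)-1)/9=\Omega(k\log(2m/k))$.
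\end{proof}

\subsection{Minor-Closed Classes}

To reach planar frameworks with two defeaters per argument, we transform the framework of Theorem~\ref{thm:linear}. Say that $\AF'$ is a \emph{$c$-expansion} of $\AF$ if it contains the arguments of $\AF$ and the following hold.
\begin{itemize}
\item Every admissible labelling of $\AF'$ restricts to an admissible labelling of $\AF$.
\item Every stable labelling $L$ of $\AF$ extends to a stable labelling $L'$ of $\AF'$, in such a way that each label of $L'$ is a fixed function of at most $c$ fixed labels of $L$.
\end{itemize}
If $F'$ is minimally good for $\AF'$, then restricting $F'(L_1',\dots,L_n')$ to the old arguments defines a minimally good operator for $\AF$. Hence
\begin{equation}\label{eq:expand}
\delta_n^-(\AF)\le c\,\delta_n^-(\AF').
\end{equation}

\begin{lemma}\label{lem:planar}
Let $\AF$ have $m$ arguments, no self-defeat, and at most $\Delta$ defeaters per argument, where $\Delta\ge2$.
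\begin{enumerate}
\item[(a)] It has a $\Delta$-expansion with $O(\Delta m)$ arguments, no self-defeat, and at most two defeaters per argument.
\item[(b)] If $\Delta=2$, it has a $2$-expansion with $O(m^2)$ arguments, at most two defeaters per argument, and a planar defeat graph.
\end{enumerate}
\end{lemma}
\begin{proof}
Read $\myin$ as $1$ and $\myout$ as $0$. A labelling without $\myundec$ is stable exactly when each argument is the NOR of its defeaters.

(a) While some $a$ has three or more defeaters, choose two of them, $b_1$ and $b_2$. Replace their defeats of $a$ by $b_1,b_2\rightharpoonup u\rightharpoonup u'\rightharpoonup a$, where $u,u'$ are new. In an admissible labelling, if $u'$ is $\myout$ then both $b_i$ are $\myout$, and if $u'$ is $\myin$ then some $b_i$ is $\myin$. So restriction preserves admissibility. A stable labelling extends by evaluating the new gates, and each gate introduced for $a$ depends only on the original defeaters of $a$.

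(b) We use the standard planar crossover circuit \cite{mccoll}. The equivalence $x\leftrightarrow y$ is computed by the last of the four gates
\[
g_1=\mathrm{NOR}(x,y),\quad g_2=\mathrm{NOR}(x,g_1),\quad g_3=\mathrm{NOR}(y,g_1),\quad g_4=\mathrm{NOR}(g_2,g_3).
\]
These can be drawn without crossings inside a triangle with corners $x,y,g_4$. Use three such blocks to compute $z=(x\leftrightarrow y)$, $y'=(x\leftrightarrow z)$ and $x'=(z\leftrightarrow y)$. The resulting circuit is planar, has $x,y,x',y'$ on its boundary in this cyclic order, and satisfies $x'=x$ and $y'=y$ on Boolean inputs.

Draw the at most $2m$ defeats as separate simple curves with $O(m^2)$ crossings, each involving two curves. Put a copy of the circuit at each crossing, so that one curve enters at $x$ and leaves at $x'$, and the other enters at $y$ and leaves at $y'$. Along the curve of a defeat $b\rightharpoonup a$, join $b$ to the first input, and each output to the next input, by a path of two defeats through a new argument. Let the last output defeat $a$ in place of $b$. Defeats without crossings are kept. A stable labelling extends by carrying the label of $b$ along the curve, and each new label depends on at most two old ones.

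Now take an admissible labelling of the new framework and one of the circuits. Replace any $\myundec$ on its two inputs by arbitrary Boolean values. By induction along the gates, each gate labelled $\myin$ evaluates to $1$ and each gate labelled $\myout$ evaluates to $0$. Since the replacement was arbitrary, if $x'$ is $\myin$ or $\myout$ then $x$ has the same label, and likewise for $y'$ and $y$. The same holds for the two ends of a path of two defeats. So if the last output on the curve from $b$ is $\myin$ or $\myout$, then $b$ has that label. Hence restriction preserves admissibility.
\end{proof}

\begin{theorem}\label{thm:tri}
Fix $\Delta\ge2$ and a minor-closed class $\mathcal G$ of graphs, and let $n\ge2$. Consider the frameworks with at most $m$ arguments, at most $\Delta$ defeaters per argument, and defeat graph in $\mathcal G$. As $m\to\infty$, the largest values of $\delta_n$ and of $\delta_n^-$ on these frameworks are both
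\begin{enumerate}
\item[(a)] $O(\log m)$, if $\mathcal G$ omits some planar graph;
\item[(b)] $\Theta(\sqrt m)$, if $\mathcal G$ contains all planar graphs but not all graphs;
\item[(c)] $\Theta(m)$, if $\mathcal G$ contains all graphs.
\end{enumerate}
The upper bounds are achieved by the sequential plurality rule.
\end{theorem}
\begin{proof}
The lower bound in (c) follows from Theorem~\ref{thm:linear} with $w=\Theta(m)$, Lemma~\ref{lem:planar}(a) and (\ref{eq:expand}). For (b), take $w=\Theta(\sqrt m)$ and apply both parts of Lemma~\ref{lem:planar} in turn.

For the upper bounds, let $U$ be the defeat graph, and take an optimal schedule of $U$. For each argument $b$, let $t(b)$ have least depth among $b$ and the arguments that $b$ defeats. All of these are comparable with $b$, so $t(b)$ is an ancestor of each of them. Thus $t$ maps $\{a\}\cup a^-$ into $\anc(a)$. Moreover $t^{-1}(a)\subseteq\{a\}\cup a^-$. Lemma~\ref{lem:refine}, with the sets $t^{-1}(a)$ as topics, gives
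\[
\td(\Mo(\AF))\le(\Delta+1)\td(U).
\]
By Proposition~\ref{prop:rule} it remains to bound $\td(U)$, which is always at most $m$. A minor-closed class that omits a planar graph has bounded treewidth \cite{rs5}, so (\ref{eq:tw}) gives (a). In a minor-closed class that omits some graph, every graph on $m$ vertices has a set of $O(\sqrt m)$ vertices whose deletion leaves components of size at most $2m/3$ \cite{ast}. Recursion gives $\td(U)=O(\sqrt m)$, as required in (b).
\end{proof}

For good operators, the bound on the number of defeaters cannot be dropped from part (a).

\begin{proposition}\label{prop:many}
For every $w\ge1$ there is a framework with $9w+5$ arguments whose defeat graph has treewidth at most $7$, and for which $\delta_n\ge w/6$ for all $n\ge2$.
\end{proposition}
\begin{proof}
Take variables $x_{v,j}$ for $1\le v\le w$ and $1\le j\le3$, with values in $\{0,1,*\}$. For each $\tau\in\{0,1\}^3$ with $\tau_1+\tau_2+\tau_3\ne1$, add a passive guard for the clause consisting of all $3w$ pairs $(x_{v,j},1-\tau_j)$. Deleting the five guards leaves disjoint triangles, which gives the bound on treewidth.

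Suppose a good operator has dependence at most $d<w/6$. Choose $v_1,v_2,v_3$ independently and uniformly, and put $y_j=x_{v_j,j}$. For $j\ne j'$, the set $R((y_j,1))$ contains a value argument of $y_{j'}$ with probability at most $d/w$. So for some choice this happens for none of the six pairs $j,j'$.

Given a partition $(S_1,S_2,S_3)$, let the agents in $S_j$ set $y_j$ to $1$, the other two chosen variables to $0$, and all remaining variables to $*$. As in the proof of Theorem~\ref{thm:dictator}, the outcome is a solution. By Supportiveness it has value $*$ exactly on the remaining variables, so exactly one $y_j$ has value $1$. The collective value of $y_j$ depends only on $S_j$, and is $0$ if $S_j=\emptyset$. Lemma~\ref{lem:part} now contradicts Anonymity.
\end{proof}

\section{Discussion}\label{sec:disc}

We have identified the weakenings of Independence that allow anonymous, unanimous and rational aggregation on all frameworks of a given shape. They are exactly those that allow sequential voting. In the tight cases of Theorems~\ref{thm:tw} and~\ref{thm:tri}, the sequential plurality rule also has the least worst-case dependence, up to a constant factor.

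Our setting and most of our postulates come from Awad et al.\ \cite{awad}. Their impossibility theorems assume a form of Systematicity, and a number of agents divisible by two or by three. Ours need neither assumption, but they use larger frameworks. Caminada and Pigozzi \cite{cp} obtain rational outcomes by giving up Independence. Booth, Awad and Rahwan \cite{booth} extend their construction and show that Directionality can be retained. Corollary~\ref{cor:dir} shows when a restriction of this kind, imposed between topics, is compatible with Supportiveness.

The closest work is that of Dietrich \cite{dietrich}, who introduced independence relative to a relevance relation in binary judgment aggregation. He extends the sequential priority rules of List \cite{list} to general priority orders, and proves impossibility theorems under conditions on the relevance relation and the agenda. The idea of deciding issues along a priority order is theirs, and the rule in Remark~\ref{rem:repair} is essentially such a priority rule. What is new here, to our knowledge, is the converse in Theorem~\ref{thm:main}, that a suitable priority order must be contained in the relevance relation, together with the tight bounds on dependence. Other weakenings of independence are studied by Mongin \cite{mongin}, by Lang, Slavkovik and Vesic \cite{lsv} and, for preferences, by Campbell and Kelly \cite{ck}. The general possibility and impossibility theorems for non-binary evaluations in \cite{dh,sx,kkl,dl} concern issue-by-issue aggregation.

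The obstruction in Lemma~\ref{lem:wind} is that of Eckmann \cite{eckmann} and Chichilnisky \cite{chich}, and Baryshnikov \cite{bary} used topology to derive Arrow's theorem. In our proofs continuity is not a postulate. It follows from limited dependence, because a change that only part of the outcome can see cannot move the whole outcome far.

Several questions remain. Theorem~\ref{thm:main} quantifies over all frameworks of a given shape, and an individual framework may need much less dependence than its treedepth suggests. The lower bounds in Corollary~\ref{cor:td} and Theorem~\ref{thm:tw} use Supportiveness, and we have not determined whether Unanimity suffices there. Finally, our lower bounds do not cover procedures that choose the next ballots to inspect in the light of those already seen.

\end{document}
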